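# Carry: Near-Optimal Pass Counts for Deterministic and Gradient-Span Training That Protects Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple gradient descent (MGDA) keeps every task loss from rising, at the price of one backward pass per task per update. We determine what this protection costs over a whole run. Take $M$ nonnegative, $\beta$-smooth, possibly nonconvex losses that start at most $\Delta$ and are evaluated exactly. Let $n=\beta\Delta/\varepsilon^2$, the worst-case number of gradient steps a single task needs. Require that, along the points where backward passes are made, no loss exceed its own earlier minimum by more than $\delta\in[0,\Delta]$. Reaching an $\varepsilon$-Pareto-stationary point then costs

$$n\left[1+\left(\frac{\sqrt n}{1+n\delta/\Delta}\right)^{2/3}\right]$$

passes, up to a factor $O(\log^{2/3}(2Mn))$. The upper bound is attained by a deterministic method, Carry, for any number of tasks and parameters. The lower bound needs polynomially many tasks and sufficiently high dimension. It holds for every deterministic algorithm, and for every randomized algorithm that stays in the span of the gradients it has computed, which includes all policies of Gram-vector products. In that regime, exact monotonicity costs $\tilde\Theta(n^{4/3})$ passes. A tolerance of $\Delta\log(2Mn)/\sqrt n$ protects all tasks in $O(n)$ passes, the order of training one, and this tolerance is necessary up to the logarithm.

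## 1 Introduction

MGDA steps against the shortest convex combination of the task gradients, so a small enough step lowers every loss (Fliege & Svaiter, 2000; Désidéri, 2012). Much of the later literature tries to keep this property without computing all $M$ gradients.

ParetoTrace (Anonymous, 2027) shows what Gram-vector products certify at one point. Between updates it holds its weighting, audits it with one product, and recomputes when the audit fails or a fixed period ends. That work leaves the minimax number of products open, and it does not bound how much can be saved across updates. A training budget depends on exactly this quantity. How many passes does a whole run need if no task may be sacrificed along the way?

The answer depends on how far a loss may temporarily rise. With no tolerance, each update can pose a fresh hard problem, and neither memory nor random task weights help. With tolerance comparable to the effect of one ordinary step, the overhead disappears. A single power law connects the two regimes.

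**Contributions.**

- **Protection at single-task cost.** Carry attains the law in the abstract up to the logarithmic factor. At tolerance $\Delta\log(2Mn)/\sqrt n$ it makes $O(n)$ updates of $O(1)$ passes each (Theorem 1).
- **A matching deterministic lower bound.** It holds at every tolerance, given enough tasks and dimensions, and charges only for backward passes (Theorem 2(a)).
- **The same bound against randomization within the gradient span.** It covers every policy of Gram-vector products, with any rule for holding and refreshing (Theorem 2(b)).

**Table 1.** Passes needed to reach $\varepsilon$-Pareto stationarity, with $h=1+n\delta/\Delta$. The second row applies a published game solver separately at each update.

| Method | Allowed rise | Passes |
|---|---|---|
| Exact MGDA (Fliege et al., 2019) | $0$ | $O(Mn)$ |
| Karmarkar et al. (2026) at each update | $0$ | $\tilde O(n^{4/3})$ |
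| Carry | $\delta$ | $\tilde O(n+n^{4/3}h^{-2/3})$ |
| Carry | $\Delta\log(2Mn)/\sqrt n$ | $O(n)$ |
| Lower bound, under the conditions of Theorem 2 | $\delta$ | $\Omega(n+n^{4/3}h^{-2/3})$ |

## 2 Background

The losses $L_1,\dots,L_M:\mathbb R^P\to[0,\infty)$ have $\beta$-Lipschitz gradients and satisfy $L_i(\theta_0)\le\Delta$. Write $g_i=\nabla L_i(\theta)$ and $G=[g_1,\dots,g_M]$. A point is *$\varepsilon$-stationary* if $\|G\lambda\|\le\varepsilon$ for some probability vector $\lambda$. Unmarked vector norms are Euclidean.

There are two kinds of pass.

- A *backward pass* at $\theta$ takes any $\lambda\in\mathbb R^M$ and returns $G\lambda$.
- A *forward pass* at $\theta$ takes any $v\in\mathbb R^P$ and returns all loss values and $G^\top v$.

A *Gram action* $G^\top(G\lambda)$ uses one of each.

The *trajectory* of an algorithm consists of $\theta_0$, the points of its backward passes in order, and its output. It is *$\delta$-safe* if

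$$L_i(\theta')\le L_i(\theta)+\delta\quad\text{for every task }i\text{ and every }\theta\text{ preceding }\theta'.$$

Forward passes may be made anywhere, so line searches are unrestricted. An algorithm *succeeds* if its trajectory is $\delta$-safe and its output is $\varepsilon$-stationary.

A *span algorithm* submits and outputs only displacements $\theta-\theta_0$ and directions $v$ in the linear span of its earlier backward outputs. It may be randomized and may choose task weights freely. This class contains MGDA, loss-based reweighting, momentum, and every policy that makes Gram actions and steps along vectors $G\lambda$.

Throughout,

$$n=\frac{\beta\Delta}{\varepsilon^2}\ge1,\qquad 0\le\delta\le\Delta,\qquad h=1+\frac{\beta\delta}{\varepsilon^2},\qquad \ell=2+\log(2Mh).$$

## 3 Related Work

**Cheaper multi-gradient descent.** Exact MGDA needs $O(n)$ updates (Fliege et al., 2019). FAMO, PSMGD and MGDA-FA reduce the cost of an update by estimating or reusing weights (Liu et al., 2023; Xu et al., 2025; Zhang et al., 2025). For their single-loop MGDA, Zhang et al. obtain $O(\varepsilon^{-2})$ complexity with accurate directions on average, and $O(\varepsilon^{-11})$ with accurate directions at every iteration. We constrain the losses themselves, over every interval. Safe optimization usually protects fixed constraint levels (Usmanova & Levy, 2025), whereas our levels tighten whenever a loss falls.

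**The cost of one direction.** Finding a common descent direction is an $\ell_2$–$\ell_1$ matrix game. Karmarkar et al. (2026) solve such games to relative accuracy $\gamma$ with $\tilde O(\gamma^{-2/3})$ products. Up to logarithms, the case $\delta=0$ of our upper bound follows from their theorem. Kornowski & Shamir (2024) and Wu & Fang (2026) prove matching deterministic and randomized lower bounds for one game. These do not say whether successive updates can share work.

**Borrowed tools.** Carry learns a low-rank matrix model, as Karmarkar et al. do, using a secant correction in the manner of Broyden (1965); see also Jiang & Mokhtari (2024). It combines this with extragradient steps (Nemirovski, 2004), a step-size search (Monteiro & Svaiter, 2013), second-order corrections to exponential weights (Cesa-Bianchi et al., 2007; Steinhardt & Liang, 2014), and fixed share (Herbster & Warmuth, 1998). The new step is to charge each task's model error to that task's own weight. This lets the model be reused however quickly the important tasks change.

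The lower bound starts from the chain function of Carmon et al. (2020). It ties coordinates together by linear differences, as in Kornowski & Shamir (2024) and Liu et al. (2025). Its randomized part adapts ideas on adaptive Gaussian queries from Simchowitz et al. (2018), Braverman et al. (2020) and Chewi et al. (2023).

## 4 What Protection Costs

### 4.1 A small tolerance removes the overhead

**Theorem 1** (Upper bound). *In the setting of Section 2, for all $M$ and $P$, Carry is a deterministic span algorithm whose iterates satisfy*

$$L_i(\theta_{k+t})-L_i(\theta_k)\le\frac{\varepsilon^2}{800\beta}\,(h-t)\qquad\text{for all }i,\ k\ge0,\ t\ge1.\tag{1}$$

*In particular it is $\delta$-safe. After at most $800n+h$ moves it returns a point and a probability vector $\lambda$ with $\|G\lambda\|\le\varepsilon$ there. Its total number of forward and backward passes is*

$$O\!\left(n\left[1+(\ell\sqrt n/h)^{2/3}\right]\right).$$

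The proof is in Appendices A.1 and A.2. By (1), every window of more than $h$ updates lowers every loss.

To interpret the threshold, note that gradients can have norm of order $\sqrt{\beta\Delta}$. One ordinary step, of length $\varepsilon/\beta$, can therefore raise a loss by order $\Delta/\sqrt n$. Theorem 1 says that a constant number of passes per update keeps such errors from accumulating beyond a logarithmic factor, for all tasks and for the whole run.

### 4.2 The overhead cannot be amortized further

**Theorem 2** (Lower bound). *There are universal constants $c,C>0$ such that the following holds for $n\ge C$, $M\ge n^C$ and $0\le\delta\le\Delta$. Suppose an algorithm makes at most $Q$ backward passes on every instance of Section 2, and either*

*(a) it is deterministic, always succeeds, and makes at most $Q_f$ forward passes, where $P\ge n^C+2Q_f$; or*

*(b) it is a randomized span algorithm that succeeds on each instance with probability at least $2/3$, making any number of forward passes, where $P\ge n^C$.*

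*Then*

$$Q\ge c\,n\left[1+(\sqrt n/h)^{2/3}\right].$$

The proof is in Appendices A.3–A.5. The hard instance has order $n$ stages. Crossing a stage safely requires moving a chain of coordinates together, and each backward pass uncovers one more coordinate of that chain. An algorithm can use saved progress to pay for skipping a chain, but only in a fraction of the stages.

Random task weights pose a separate threat, since they touch all chains at once. Part (b) hides the chains under faint Gaussian noise. The spectrum of this noise is chosen so that repeated Gram actions cannot filter it out.

### 4.3 The two ends of the law

**Corollary 1** (Strict descent and the threshold). *Consider either class of algorithms in Theorem 2, with its conditions on $P$, and let $n^C\le M\le n^{O(1)}$.*

1. *For $\delta=0$ the optimal number of backward passes is $\tilde\Theta(n^{4/3})$. Gram actions, with one further backward pass per move, attain it.*
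2. *Succeeding in $O(n)$ backward passes requires $\delta=\Omega(\Delta/\sqrt n)$. It is possible at $\delta=\Delta\log(2Mn)/\sqrt n$.*

## 5 Carry

Carry keeps positive task weights $w$ and a model $\widehat G$ of the gradient matrix across updates. Within an update it also keeps a velocity $y\in\mathbb R^P$. Its parameters are

$$\kappa=\frac{8\ell}{h},\qquad \eta=\frac{100\beta\kappa}{\varepsilon^2},\qquad r=\left\lceil\frac{24}{\kappa}\right\rceil,\qquad R=2\sqrt{\beta\Delta}+\frac{r\varepsilon}{20},$$

$$T=\left\lceil\left(\frac{18\kappa^2R^2}{\varepsilon^2}\right)^{1/3}\right\rceil,\qquad \bar a=\frac{\sqrt\kappa}{\varepsilon T},\qquad \tau=\frac\kappa T.$$

These choices give

$$\bar a^2\tau R^2\le1/18.\tag{2}$$

**Algorithm 1** (Carry). Start with uniform $w$. For $k=0,1,\dots$, with $G=G(\theta_k)$:

1. If $r$ divides $k$, set $\widehat G=0$. In every case set $y=0$.
2. Run rounds, defined below, until $\|y\|^2\ge\kappa$ or $2T$ rounds are complete. Each round produces a triple $(a,q,z)$, and the sums below run over these rounds.
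3. If $\|y\|\le\varepsilon\sum a$, return $\theta_k$ and $\lambda=\sum aq/\sum a$.
4. Set $\theta_{k+1}=\theta_k+\eta^{-1}\sum az$.
5. Normalize $w$ to sum to one, then set $w\leftarrow(1-\frac1{2h})w+\frac1{2hM}\mathbf 1$.

**A round first predicts.** Put $p=w/\sum_iw_i$ and compute $Gp$ by a backward pass. For $a\ge0$, define a probability vector $q$ and a vector $z$ by

$$q=\arg\min_{q'}\ \Big\{\mathrm{KL}(q'\|p)-a\langle G^\top y,q'\rangle+\tfrac{a^2}2\|Gp+\widehat G(q'-p)\|^2\Big\},$$

$$z=y-a\big(Gp+\widehat G(q-p)\big).$$

Let $D(a)=\mathrm{KL}(q\|p)+\frac12\|z-y\|^2$. The minimizer is unique and continuous in $a$, and $D(0)=0$. If $D(\bar a)\le\tau$, take $a=\bar a$ and call the round *full*. Otherwise take $a\in(0,\bar a)$ with $D(a)=\tau$ and call it *short*. This search uses no passes.

**It then corrects.** Compute $Gq$ by a second backward pass. Set

$$y^+=y-aGq,\qquad V=\operatorname{span}\{z-y,\ y^+-z\}.$$

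Make at most two forward passes, along an orthonormal basis of $V$. With $\Pi_V$ the orthogonal projector, set

$$c_i=\|\Pi_V(g_i-\widehat g_i)\|^2,\qquad \widehat G^+=\widehat G+\Pi_V(G-\widehat G),\qquad w_i^+=w_i\exp\!\big(a\langle g_i,z\rangle-c_i/R^2\big).$$

The forward passes also give $G^\top z$ and $G^\top y^+$ from $G^\top y$, which is initially zero. So every quantity above is available, and all parameter vectors lie in the span of earlier backward outputs.

The model has rank at most $4Tr$ and can be stored in factored form. At the threshold tolerance this rank is $O(\sqrt n)$.

## 6 Conclusion and Limitations

For deterministic and span algorithms with many tasks, the cost of protection is set by one ratio, $\sqrt n/h$, up to a logarithmic factor. Below the threshold tolerance it forces a polynomial overhead. Above it, all tasks can be protected at the order of cost of training one.

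The lower bound does not cover randomized algorithms that leave the gradient span, backward passes at look-ahead points off the safe trajectory, or small fixed $M$. The upper bound assumes exact passes on fixed losses and knowledge of $\beta$ and $\Delta$. It counts passes rather than arithmetic, and its constants are not optimized. We report no experiments.

## References

- Anonymous. ParetoTrace: Minimax recovery of MGDA directions from partial gradient geometry. ICLR submission, 2027.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- C. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 1965.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
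- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- J. Fliege, B. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- J. Fliege, A. Vaz, L. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 2019.
- M. Herbster, M. Warmuth. Tracking the best expert. *Mach. Learn.*, 1998.
- R. Jiang, A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.
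- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- B. Liu, Y. Feng, P. Stone, Q. Liu. FAMO: Fast adaptive multitask optimization. *NeurIPS*, 2023.
- W. Liu, Q. Lin, Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770, 2025.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
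- J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.
- I. Usmanova, K. Levy. Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349, 2025.
- W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- M. Xu, P. Ju, J. Liu, H. Yang. PSMGD: Periodic stochastic multi-gradient descent for fast multi-objective optimization. *AAAI*, 2025.
- Q. Zhang, P. Xiao, S. Zou, K. Ji. MGDA converges under generalized smoothness, provably. *ICLR*, 2025.

## A Proofs

### A.1 Each round dissipates energy

Write $E=G-\widehat G$, with columns $E_i$, and define the energy $\Psi=\log\sum_iw_i+\frac12\|y\|^2$. The model update gives

$$\|E_i^+\|^2=\|E_i\|^2-c_i.\tag{3}$$

**Lemma 1** (Dissipation). *If $\|E_i\|\le R$ for all $i$, then a round satisfies $\Psi^+\le\Psi-D/2$, where $D=D(a)$.*

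*Proof.* Put $m=G^\top y+\widehat G^\top(z-y)$ and $e=E^\top(z-y)$, so that $G^\top z=m+e$. The optimality condition for $q$ reads $q_i\propto p_i\exp(am_i)$. Hence

$$\log\sum_ip_i\exp(am_i)=a\langle q,m\rangle-\mathrm{KL}(q\|p).$$

Let $\chi_i=c_i/R^2\in[0,1]$. Since $z-y\in V$ and $\|z-y\|^2\le2\tau$, inequality (2) gives $(ae_i)^2\le\chi_i/9$. We use $\exp(u-u^2)\le1+u$ for $u\ge-\frac12$, and $\exp(-u)\le1-u/2$ for $u\in[0,1]$:

$$\exp(ae_i-\chi_i)\le(1+ae_i)\left(1-\tfrac49\chi_i\right)\le1+ae_i-\tfrac8{27}\chi_i.$$

Averaging under $q$ and using $\log(1+u)\le u$ gives

$$\log\frac{\sum_iw_i^+}{\sum_iw_i}\le a\langle Gq,z\rangle-\mathrm{KL}(q\|p)-\tfrac8{27}\langle q,\chi\rangle.\tag{4}$$

For the velocity, $y^+-y=-aGq$ gives the identity

$$\tfrac12\|y^+\|^2-\tfrac12\|y\|^2=-a\langle Gq,z\rangle-\tfrac12\|z-y\|^2+\tfrac12\|y^+-z\|^2.\tag{5}$$

It remains to bound the last term. The vector $y^+-z=-aE(q-p)$ lies in $V$, so

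$$\|y^+-z\|\le\bar aR\sum_i|q_i-p_i|\sqrt{\chi_i}.$$

Let $H=\sum_i(\sqrt{q_i}-\sqrt{p_i})^2$. Then $H\le\mathrm{KL}(q\|p)\le D\le\tau$. Also $(\sqrt{q_i}+\sqrt{p_i})^2\le8q_i+2(\sqrt{q_i}-\sqrt{p_i})^2$. Cauchy–Schwarz and (2) now yield

$$\tfrac12\|y^+-z\|^2\le\tfrac12\bar a^2R^2H\big(8\langle q,\chi\rangle+2H\big)\le\tfrac29\langle q,\chi\rangle+\tfrac1{18}D.$$

Add (4) and (5). Since $\frac29\le\frac8{27}$, the energy falls by at least $\frac{17}{18}D$. ∎

### A.2 Proof of Theorem 1

We prove (1) by induction on the index of the later iterate.

**The model error stays below $R$.** The induction hypothesis gives $L_i\le\Delta+\delta\le2\Delta$ at all iterates so far. A nonnegative $\beta$-smooth function satisfies $\|\nabla L\|^2\le2\beta L$. Thus $\|E_i\|\le2\sqrt{\beta\Delta}$ after a reset.

Rounds do not increase $\|E_i\|$, by (3). The next paragraph shows that each move has length at most $\varepsilon/(20\beta)$, so it adds at most $\varepsilon/20$. Resets occur every $r$ updates, so $\|E_i\|\le R$ throughout.

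**Moves are short.** Each round begins with $\|y\|<\sqrt\kappa$, so $\|z\|\le\sqrt\kappa+\sqrt{2\tau}\le2.5\sqrt\kappa$. Also $\sum a\le2T\bar a=2\sqrt\kappa/\varepsilon$. Therefore $d=\theta_{k+1}-\theta_k$ has norm at most $5\kappa/(\eta\varepsilon)=\varepsilon/(20\beta)$. Smoothness gives

$$\eta\big(L_i(\theta_{k+1})-L_i(\theta_k)\big)\le\eta\langle g_i,d\rangle+\kappa/8.\tag{6}$$

**Each update either certifies or reduces the total weight.** At the end of the rounds, $y=-\sum aGq$. So a return in line 3 has $\|G\lambda\|\le\varepsilon$.

Suppose the update does not return. Then either $\|y\|^2\ge\kappa$, or at least $T$ rounds were short. Otherwise all $2T$ rounds ran and more than $T$ were full, which would give $\varepsilon\sum a\ge\sqrt\kappa>\|y\|$.

The energy starts at zero. In either case, Lemma 1 shows that the final weights satisfy

$$\log\sum_iw_i\le-\tfrac12\|y\|^2-\tfrac12\sum D\le-\kappa/2.\tag{7}$$

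**Each task has its own potential.** Fix $i$ and consider

$$Z=\log p_i-\eta L_i-\|E_i\|^2/R^2,$$

where $p$ is the normalized weight vector. Let $Z_k$ be its value just before the rounds of update $k$. Let $Z_k'$ use the weights and error just after those rounds, together with the loss $L_i(\theta_{k+1})$.

During the rounds, $\log w_i$ changes by $\eta\langle g_i,d\rangle-\sum c_i/R^2$. By (3), the corrections equal the decrease of $\|E_i\|^2/R^2$. Hence (6) and (7) give

$$Z_k'\ge Z_k+3\kappa/8.$$

Three things lower $Z$ between $Z_k'$ and $Z_{k+1}$.

- Mixing costs at most $-\log(1-\frac1{2h})\le1/h\le\kappa/8$.
- Without a reset, the change of gradient costs at most $2R(\varepsilon/20)/R^2\le2/r$.
- With a reset, the error term costs at most $1$.

Among $t-1$ consecutive transitions there are at most $1+(t-1)/r$ resets. Since $3/r\le\kappa/8$,

$$Z'_{k+t-1}\ge Z_k+\kappa t/8-1.$$

We have $Z'_{k+t-1}\le-\eta L_i(\theta_{k+t})$. Mixing guarantees $p_i\ge1/(2Mh)$ at the start of every update, so $Z_k\ge-\eta L_i(\theta_k)-\log(2Mh)-1$. Combining these,

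$$\eta\big(L_i(\theta_{k+t})-L_i(\theta_k)\big)\le\ell-\kappa t/8=\kappa(h-t)/8.$$

This is (1), and it closes the induction. The right side of (1) is at most $\delta/800$, so the trajectory is $\delta$-safe.

**Counting passes.** Taking $k=0$ in (1) and using $L_i\ge0$ limits the number of moves to $800n+h$, which is $O(n)$. An update uses at most $8T$ passes. Finally,

$$\kappa R/\varepsilon\le2\kappa\sqrt n+(24+\kappa)/20,$$

so $T=O(1+(\ell\sqrt n/h)^{2/3})$. ∎

### A.3 The hard family

The symbols $k$ and $T$ are redefined for the lower bound. We take $n$ large, and $o(1)$ refers to $n\to\infty$.

For $x\in\mathbb R^k$, let $\operatorname{prog}_\alpha(x)$ be the largest $j$ with $|x_j|>\alpha$, or $0$ if there is none. We use the function $F:\mathbb R^k\to\mathbb R$ of Carmon et al. (2020). By Arjevani et al. (2023, Lemma 2):

- $F(0)-\inf F\le12k$, and $\nabla F$ is $152$-Lipschitz;
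- $\partial_jF(x)=0$ for $j>\operatorname{prog}_{1/2}(x)+1$;
- if $j=\operatorname{prog}_1(x)+1\le k$, then $|\partial_jF(x)|>1$.

Translating and rescaling preserve $n$ and $h$. So assume $\theta_0=0$, $\beta=154$ and $\varepsilon=\frac12$, which gives $\Delta=n/616$ and $\delta=(h-1)/616$. Set

$$b=12+\delta,\quad k=\lfloor\Delta/24\rfloor,\quad T=\left\lfloor\left(\frac{\Delta}{1600b^2}\right)^{1/3}\right\rfloor,\quad\gamma=20bT^{3/2},\quad\omega=n^{-4}.$$

Assume $T\ge1$ for now. Then $T^3\le n$, $\gamma^2\le\Delta/4$, and $kT=\Omega(n[1+(\sqrt n/h)^{2/3}])$.

**Stages and links.** Take orthonormal vectors $u_{j,l}$ for $1\le j\le k$ and $0\le l\le T$. Write $x_{j,l}=\langle u_{j,l},\theta\rangle$ and $X(\theta)=(x_{j,0})_{j\le k}$. The *links* of stage $j$ are the $2T$ vectors $\pm s_{j,l}$, where

$$s_{j,0}=\gamma\big(u_{j,0}/\sqrt T-u_{j,1}\big),\qquad s_{j,l}=\gamma(u_{j,l}-u_{j,l+1})\quad(1\le l<T).$$

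Call a matrix $A$ *admissible* if both conditions hold:

- every column $a_i$ has norm at most $2\gamma$ and lies within $\omega$ of the span of the links;
- every link lies within $\omega$ of some column.

**The losses.** Let $\mathcal B$ be the ball of radius $n^3$ about the origin, and let $\varphi(y)=(y+4\gamma^2)^2/(8\gamma^2)$. Define

$$L_0(\theta)=F(X(\theta))-\inf F+\tfrac12\operatorname{dist}(\theta,\mathcal B)^2,\qquad L_i(\theta)=L_0(\theta)+\varphi(\langle a_i,\theta\rangle).$$

Copies of $L_0$ fill any remaining task slots. For admissible $A$, these losses are nonnegative and $154$-smooth. They start at most $12k+2\gamma^2\le\Delta$.

A backward pass returns a known multiple of $\nabla L_0(\theta)$ plus $A\mu$, where $\mu_i=\lambda_i\varphi'(\langle a_i,\theta\rangle)$. A forward pass depends on $A$ only through $A^\top\theta$ and $A^\top v$.

**Opening coordinates.** Number the backward passes, and let $\theta_t$ be the point of pass $t$. All coordinates $(j,l)$ start *closed*. During pass $t$:

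1. in each stage that already has an open coordinate, the next coordinate opens, if one remains;
2. every coordinate $(j,0)$ with $j\le\operatorname{prog}_{1/2}(X(\theta_t))+1$ opens, if it is still closed.

Call a run *confined* if every coordinate closed before pass $t$ has absolute value at most $\omega$ at $\theta_t$, and every coordinate closed at the end has absolute value at most $\omega$ at the output.

**Lemma 2** (Confined runs are long). *For admissible $A$, a successful confined run makes at least $kT/2$ backward passes.*

*Proof.* Safety keeps all losses below $n$ on the trajectory. Hence $\operatorname{dist}(\theta,\mathcal B)\le\sqrt{2n}$ and $\|\theta\|\le2n^3$ there, so $\omega\|\theta\|=o(1)$.

*All stages must open.* Suppose $(k,0)$ is closed at the output $\theta$. Then $j=\operatorname{prog}_1(X(\theta))+1$ is at most $k$, with $|x_{j,0}|\le1$ and $|\partial_jF|>1$. The vector

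$$d=u_{j,0}+T^{-1/2}\sum_{l=1}^Tu_{j,l}$$

has norm $\sqrt2$ and is orthogonal to every link.

The bound $\varphi(\langle a_i,\theta\rangle)\le n$ gives $\langle a_i,\theta\rangle\le\gamma\sqrt{8n}$ and $|\varphi'(\langle a_i,\theta\rangle)|\le\sqrt n$. Links come with both signs, so $|\langle s,\theta\rangle|\le3\gamma\sqrt n$ for every link $s$. Summing along the stage gives $|x_{j,l}|\le1+3T\sqrt n$, and hence $|\langle\theta,d\rangle|\le5n$.

The distance term therefore contributes at most $5n\sqrt{2n}/n^3=o(1)$ to the derivative along $d$. Each $\varphi$ term contributes at most $\sqrt{2n}\,\omega=o(1)$. So every task has derivative $\partial_jF+o(1)$ along $d$. Every convex combination of gradients then has norm at least $(1-o(1))/\sqrt2>\frac12$, which contradicts success.

*Most stages are slow.* Let $(j,0)$ open in pass $t_j$. Confinement allows at most one new stage per pass, and it forces $|x_{j,0}|>\frac12$ at $\theta_{t_{j+1}}$. Call stage $j<k$ *fast* if $t_{j+1}-t_j\le T$.

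For a fast stage, $(j,T)$ is still closed before pass $t_{j+1}$. At $\theta=\theta_{t_{j+1}}$ we thus have

$$\Big|\sum_{l<T}\langle s_{j,l},\theta\rangle\Big|=\gamma\,\big|x_{j,0}/\sqrt T-x_{j,T}\big|\ge\frac{\gamma}{4\sqrt T}.$$

Some link $s$ of this stage has $\langle s,\theta\rangle\ge\gamma/(4T^{3/2})=5b$.

Choose a column $a_i$ within $\omega$ of $s$. The whole stage was closed before pass $t_j$, so $\langle a_i,\theta_{t_j}\rangle=o(1)$. Since $\varphi(y)=2\gamma^2+y+y^2/(8\gamma^2)$, the $\varphi$ term of task $i$ rises by at least $4b$ between the two passes.

Put $f_j=L_0(\theta_{t_j})$. Safety of task $i$ for fast stages, and of task $0$ for the others, gives

$$f_{j+1}-f_j\le\delta-4b\,\mathbf 1\{j\text{ is fast}\}.$$

Sum over $j<k$, using $f_k\ge0$ and $f_1\le12k+\delta$. At most $k/4$ stages are fast. So at least $3k/4-1\ge k/2$ stages last more than $T$ passes. ∎

**The case $T=0$.** Here $\sqrt n/h=O(1)$, so it suffices to prove $Q\ge k$. Use only $L_0$. The first part of the proof applies with $d=u_{j,0}$, and shows that a successful confined run opens all $k$ stages, at most one per pass. Span algorithms keep closed coordinates at zero, and Appendix A.4 does the same for deterministic algorithms. This settles both parts when $T=0$.

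In the rest of the proof, $T\ge1$, and we suppose for contradiction that $Q=\lceil kT/2\rceil-1$ backward passes suffice.

### A.4 Proof of Theorem 2(a)

Give each link $s$ its own block of $Q+1$ tasks, and put $A=\sum_ss\,v_s^\top$. Each *pattern* $v_s$ is supported on its block, has entries in $[-1,1]$, and has an entry equal to $1$. Every such matrix is admissible, and it uses at most $n^3$ tasks.

We choose the directions and patterns as the algorithm runs. Let $\mu_t$ be the vector $\mu$ of backward pass $t$. When $(j,l)$ opens in pass $t$:

- Choose the unit vector $u_{j,l}$ orthogonal to all earlier $u$'s and to every point and direction submitted so far. The assumption on $P$ leaves room for this.
- If $l<T$, choose the patterns of $\pm s_{j,l}$ orthogonal to $\mu_1,\dots,\mu_t$. There are at most $Q$ constraints in dimension $Q+1$, so a nonzero solution exists and can be rescaled as required.

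After the output, or when either budget is exhausted, make all remaining choices in the same way. The output counts as a submitted point.

Each response is determined by choices already made. A submitted vector vanishes on all coordinates that are closed when it is submitted. Its product with $A^\top$ therefore involves only patterns already chosen. This determines all forward responses and each $\mu_t$.

The vector $A\mu_t$ involves only links whose patterns were chosen before pass $t$. Both coordinates of each such link are open after that pass. Likewise, $\nabla L_0(\theta_t)$ involves only $\theta_t$ and coordinates open after that pass.

The interaction is therefore a run on one fixed admissible instance, and it is confined. It has fewer than $kT/2$ backward passes, which contradicts Lemma 2. ∎

### A.5 Proof of Theorem 2(b)

We use a standard property of Gaussian measurements. Suppose a standard Gaussian matrix is measured along orthonormal matrices $U_1,U_2,\dots$, each chosen from earlier outcomes and independent randomness. By rotational invariance, the outcomes are independent standard Gaussians.

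Adding a fixed matrix $Z$ shifts outcome $i$ by $\langle U_i,Z\rangle$. Suppose the experiment is stopped before $\sum_i\langle U_i,Z\rangle^2$ would exceed $\vartheta$. The chain rule bounds the KL divergence between the shifted and unshifted experiments by $\vartheta/2$. Pinsker's inequality then bounds their total variation distance by

$$\sqrt\vartheta/2.\tag{8}$$

#### A.5.1 The random instance

The $u_{j,l}$ are now fixed coordinate vectors. Add $J=4Q^2$ blocks of $9Q$ *mask coordinates* each. Let $P$ now denote the total number of coordinates used, since a span algorithm never touches any others.

Give each link $s$ a block of $m$ tasks, where $m$ is a sufficiently large fixed power of $n$. We write $\mathrm{poly}$ for factors bounded by a power of $n$ that does not depend on the choice of $m$.

Choose an index $i_s$ uniformly and independently in each block. With $\mathbf e_i$ the task-space basis vectors, set

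$$A=A_0+BN,\qquad A_0=\sum_ss\,\mathbf e_{i_s}^\top.$$

Here $N$ is a standard Gaussian matrix with $2kTm$ columns. The matrix $B$ is diagonal. It equals $\sigma=m^{-1/3}$ on the stage coordinates, and $b_j=\rho\sqrt{j/J}$ on mask block $j$, where $\rho=\omega/(2\sqrt P)$. Note that $\sigma\le\rho\le1$ and $1/b_1\le\mathrm{poly}$.

We give the algorithm extra information. Orthonormalize its vectors $\mu_t$, using a fixed rule to supply a new direction if one is redundant. Define

$$\mathcal S_t=\operatorname{span}\{\mu_1,\dots,\mu_t\},\qquad\mathcal X_t=A\mathcal S_t+\operatorname{span}\{u_{j,l}:(j,l)\text{ is open after pass }t\}.$$

At pass $t$, reveal $A\mu_t$ and then $A^\top x$ for all $x\in\mathcal X_t$.

By induction, $\mathcal X_t$ contains all backward outputs so far. The revealed data therefore answer every forward pass of a span algorithm. They also determine $\mu_{t+1}$ once its next backward pass is chosen. On any matrix, we halt the algorithm if it would exceed its budget or leave the span. This defines an adaptive sequence of linear measurements of $B^{-1}A=B^{-1}A_0+N$, by a rule that does not use the indices $i_s$.

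Condition on those indices. Before pass $t$, the measurements of $N$ consist of its products with $\mathcal S_{t-1}$ on the right and with $B\mathcal X_{t-1}$ on the left. The component of $N\mu_t$ orthogonal to $B\mathcal X_{t-1}$ is thus a fresh standard Gaussian. Completing it with independent noise gives independent standard Gaussian vectors $\xi_1,\dots,\xi_Q\in\mathbb R^P$ with

$$N\mu_t\in\xi_t+B\mathcal X_{t-1}.\tag{9}$$

If the run ends early, the unused $\xi_t$ are drawn independently.

Let $\mathcal G$ be the following event:

- every $\xi_t$ and every column of $N$ has norm at most $2\sqrt P$;
- on each mask block, the matrix $[\xi_1,\dots,\xi_Q]$ has least singular value at least $1$.

Each norm condition fails with probability at most $e^{-P/2}$. A $9Q\times Q$ Gaussian matrix has least singular value below $\sqrt Q$ with probability at most $e^{-Q/2}$ (Davidson & Szarek, 2001). Since $P\ge Q=\Omega(n)$ and there are polynomially many conditions, $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$, the matrix $A$ is admissible and $\|N\|_{\rm op}\le\mathrm{poly}\cdot\sqrt m$.

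#### A.5.2 The mask cannot be filtered out

Let $N_*$ and $B_*$ denote restrictions to the mask coordinates.

**Lemma 3** (Persistent noise). *On $\mathcal G$, every $\mu\in\mathcal S_t$ satisfies $\|N_*\mu\|\ge\|\mu\|/2$.*

*Proof.* The mask part of $B\mathcal X_{t-1}$ is $B_*^2N_*\mathcal S_{t-1}$. Apply (9) inductively. For $\mu=\sum_{t'\le t}\alpha_{t'}\mu_{t'}$, this gives

$$N_*\mu=\sum_{t'\le t}p_{t'}(B_*^2)\,\xi_{t',*},$$

where the $p_{t'}$ are polynomials of degree at most $Q$ with $p_{t'}(0)=\alpha_{t'}$.

For any such polynomial $p$, Markov's inequality bounds $|p'|$ on $[0,\rho^2]$ by $(2Q^2/\rho^2)\max|p|$. Every point of that interval is within $\rho^2/(4Q^2)$ of a node $b_j^2$. Hence $|p(0)|\le\max|p|\le2\max_j|p(b_j^2)|$.

The singular-value condition in $\mathcal G$ now gives

$$\|N_*\mu\|^2\ge\sum_j\sum_{t'}p_{t'}(b_j^2)^2\ge\tfrac14\sum_{t'}\alpha_{t'}^2.\qquad∎$$

#### A.5.3 Closed coordinates stay small

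A link is *hidden* while both of its coordinates are closed. Call pass $t$ *lucky* if some link $s$ that is hidden before the pass has

$$\|\Pi_{\mathcal S_t}\mathbf e_{i_s}\|^2>m^{-5/6}.$$

**Lemma 4** (Confinement). *Assume $\mathcal G$, and that none of the first $t$ passes is lucky. If coordinate $\nu$ is closed after pass $t$, then every $x\in\mathcal X_t$ satisfies*

$$|x_\nu|\le2b_1^{-2}m^{-1/4}\|Bx\|.\tag{10}$$

*Proof.* We show by induction on $t$ that row $\nu$ of $A$ satisfies

$$\|\Pi_{\mathcal S_t}A_\nu\|\le m^{-1/4}.\tag{11}$$

This implies (10). Indeed, write $x$ as $A\mu$, with $\mu\in\mathcal S_t$, plus a vector on open coordinates. Then $|x_\nu|\le m^{-1/4}\|\mu\|$, while Lemma 3 gives $\|Bx\|\ge b_1^2\|\mu\|/2$.

The case $t=0$ is trivial. For $t\ge1$, at most four links involve $\nu$. All were hidden before pass $t$, since otherwise $\nu$ would be open after it. So the row of $A_0$ contributes at most $4\gamma m^{-5/12}$ to (11).

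For the Gaussian row, fix $t'\le t$ and use (9) to write $N\mu_{t'}=\xi_{t'}+Bx$ with $x\in\mathcal X_{t'-1}$. Then $\|Bx\|\le\mathrm{poly}\cdot\sqrt m$. The induction hypothesis gives

$$|(N\mu_{t'})_\nu|\le2\sqrt P+\sigma|x_\nu|\le2\sqrt P+\mathrm{poly}\cdot m^{-1/3-1/4+1/2}\le3\sqrt P.$$

The Gaussian row therefore contributes at most $3\sigma\sqrt{PQ}$. The two contributions total at most $\mathrm{poly}\cdot m^{-1/3}$, which is below $m^{-1/4}$. ∎

#### A.5.4 Lucky passes are rare

Fix a link $s$. Its contribution to $B^{-1}A$ is $Z_s=B^{-1}s\,\mathbf e_{i_s}^\top$. Let $\vartheta_t(s)$ be the squared Frobenius norm of the projection of $Z_s$ onto all measurements made through pass $t$. Then

$$\vartheta_t(s)\le\sigma^{-2}\|s\|^2\,\|\Pi_{\mathcal S_t}\mathbf e_{i_s}\|^2+\sup_{0\ne x\in\mathcal X_t}\frac{\langle s,x\rangle^2}{\|Bx\|^2}.$$

Suppose $\mathcal G$ holds, none of the first $t$ passes is lucky, and $s$ is hidden after pass $t$. The first term is at most $\mathrm{poly}\cdot m^{2/3-5/6}$. By (10), the second is at most $\mathrm{poly}\cdot m^{-1/2}$. Thus $\vartheta_t(s)\le m^{-1/8}$.

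Let $\mathcal E_s$ be the event that, for some pass $t$,

$$\vartheta_{t-1}(s)\le m^{-1/8}\qquad\text{and}\qquad\|\Pi_{\mathcal S_t}\mathbf e_{i_s}\|^2>m^{-5/6}.$$

On $\mathcal G$, a first lucky pass implies $\mathcal E_s$ for the link that witnesses it.

Condition on all the indices, and stop the measurements before their squared projection of $Z_s$ would exceed $m^{-1/8}$. The stopped experiment and the algorithm's random seed determine $\mathcal E_s$, because $\mathcal S_t$ is chosen before the measurements of pass $t$. By (8), deleting $Z_s$ changes the probability of $\mathcal E_s$ by at most $m^{-1/16}$.

With $Z_s$ deleted, the unstopped run is independent of $i_s$. Its final subspace $\mathcal S$ has $\sum_i\|\Pi_{\mathcal S}\mathbf e_i\|^2\le Q$. So at most $Qm^{5/6}$ of the $m$ possible indices exceed the threshold. Averaging over the indices gives

$$\Pr(\mathcal E_s)\le m^{-1/16}+Qm^{-1/6}.$$

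A union bound over the $2kT$ links shows that, with probability $1-o(1)$, the event $\mathcal G$ holds and no pass is lucky.

On this event, consider a safe run. Its trajectory points have norm at most $2n^3$, and each lies in the space $\mathcal X_t$ available when it is submitted. By (10), their closed coordinates are at most $\mathrm{poly}\cdot m^{-1/4}\le\omega$. The run is confined, so by Lemma 2 it cannot succeed.

The success probability over the random instance is therefore $o(1)$. But the instance is admissible with probability $1-o(1)$, and on each admissible instance the algorithm succeeds with probability at least $2/3$. This is a contradiction. ∎

### A.6 Proof of Corollary 1

For $\delta=0$ we have $h=1$, and Theorems 1 and 2 give the stated count.

Since $M\ge2$, we also have $\ell\ge3$, so $r=1$ and the model is reset at every update. All parameter vectors used in an update are then known combinations of the vectors $Gp$ and $Gq$ from that update. The Gram actions $G^\top Gp$ and $G^\top Gq$ supply every inner product a round needs. One further backward pass forms the move. This proves the first statement.

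For the second, Theorem 2 shows that $O(n)$ backward passes require $h=\Omega(\sqrt n)$, which means $\delta=\Omega(\Delta/\sqrt n)$. Conversely, $\delta=\Delta\log(2Mn)/\sqrt n$ is at most $\Delta$ for large $n$ and gives $\ell\sqrt n/h=O(1)$. Theorem 1 then gives $O(n)$ passes. ∎
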